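# Forgetting exponents and storage capacity of the directed polymer memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional directed polymer memory model with $p$ quenched Brownian trajectories, started a distance $L$ apart and conditioned not to intersect. The attraction is Gaussian or $\delta$-like, of any strength and at any positive temperature. We let $L\to\infty$, with $p$ and the length $T\ge L^{7/4}$ bounded by a fixed power of $L$. For fixed $p$, the probability of retrieving a trajectory is asymptotic to a scaling function of $T/L^2$, which decays as a power. For $p=2$ the exponent is $\pi/(8\operatorname{arccot}\sqrt\kappa)-1/4$, where $\kappa\in(0,1/2]$ is a constant of the one-trajectory model. For $p\to\infty$, retrieval of all trajectories has a sharp threshold at $\log p=L^2/4\rho T$, where $\rho$ is their variance per unit length.

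## I. Introduction

In most directed polymer problems the disorder is a random potential filling the space. In the memory model of Dotsenko [1] it is one quenched Brownian trajectory, which attracts an elastic string and is retrieved by it. That paper ends with the problem of storing several trajectories. Since independent trajectories cross, it suggests forbidding intersections, and it leaves the resulting model open. Here we analyse this model for widely separated trajectories.

Let $W^1,\dots,W^p$ be independent Brownian motions with variance $\rho$ per unit time and $W^j(0)=jL$. Their law is $\mathbb P$. Let $\mathcal N$ be the event that no two of them meet during $[0,T]$, and let an overline denote $\mathbb E[\,\cdot\mid\mathcal N]$. To ask for trajectory $k$, we attach both ends of the string to it:

$$
Z_k=\int_{\phi(0)=W^k(0)}^{\phi(T)=W^k(T)}\mathcal D\phi\;\exp\int_0^T\Big\{-\frac12\dot\phi^2+\sum_{j=1}^pV(\phi-W^j)\Big\}\,ds. \tag{1}
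$$

The measure is normalised so that the free propagator is $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. The potential is $V=u\,g_{\epsilon^2}$, and $\epsilon=0$ means $V=u\delta$. The temperature has been absorbed in the unit of time. In the notation of [1], $T=t/\beta$, $\rho=\beta/\gamma$, and our $u$ is $\beta^2$ times the coupling used there.

Throughout, $u,\rho>0$, $\epsilon\ge0$ and $K\ge2$ are fixed, $T$ is an integer, and

$$
L\to\infty,\qquad L^{7/4}\le T\le L^K,\qquad 2\le p\le L^K. \tag{2}
$$

Put $\ell=(\log L)^7$. The *retrieval probability* $r_k$ is the Gibbs probability, in (1), that

$$
|\phi(s)-W^k(s)|\le\ell<|\phi(s)-W^j(s)|\qquad\text{for all }s\le T\text{ and }j\ne k. \tag{3}
$$

The answer involves two constants of the one-trajectory model. Let $Z_k^0$ be (1) with only the term $j=k$ kept.

**Theorem 1.** *The limits $f=\lim T^{-1}\mathbb E\log Z^0_k$ and $\sigma^2=\lim T^{-1}\operatorname{Var}\log Z^0_k$ exist, $f>0$, and*

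$$
0<\kappa:=\frac{\sigma^2}{2\rho f}\le\frac12. \tag{4}
$$

*For $\epsilon=0$, $\kappa$ does not depend on $u$.*

Forgetting comes from a competition between two effects. The free energy collected along each trajectory fluctuates like a Brownian motion. A flight between two trajectories costs $\mu=\sqrt{2f}$ per unit distance. Both effects are of order $\sqrt T$, so neither dominates.

To describe this competition, let $w=(w^j)$ and $y=(y^j)$ be continuous functions on $[0,T]$, and put

$$
a^j_\pm=\mu\,(w^{j+1}-w^j)\pm(y^{j+1}-y^j). \tag{5}
$$

A *loop at $k$* is a nearest-neighbour walk $k=i_0,\dots,i_m=k$ in $\{1,\dots,p\}$, with step times $0\le s_1\le\dots\le s_m\le T$. A step $j\to j+1$ at time $s$ costs $a^j_+(s)$, and a step $j+1\to j$ costs $a^j_-(s)$. We write $(w,y)\in\mathcal S_k$ if $w^1\le\dots\le w^p$ on $[0,T]$ and no loop at $k$ has negative total cost. For a nonempty set $I$ of labels, let $\mathcal S_I=\bigcap_{k\in I}\mathcal S_k$ and

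$$
\Psi_I(X)=\mathbb P\big((W,\sigma B)\in\mathcal S_I\mid\mathcal N\big),\qquad X=\rho T/L^2. \tag{6}
$$

Here $B^1,\dots,B^p$ are standard Brownian motions, independent of each other and of $W$. By scaling, the function $\Psi_I$ depends only on $p$, $I$ and $\kappa$.

**Theorem 2 (scaling law).** *For fixed $p$, uniformly in the range (2),*

$$
\overline{\textstyle\prod_{k\in I}r_k}=(1+o(1))\,\Psi_I(X).
$$

**Theorem 3 (forgetting exponents).** *Fix $p$ and let $X\to\infty$.*

*(a) For $p=2$, $\Psi_{\{k\}}(X)=X^{-\theta+o(1)}$, where*

$$
\theta=\frac{\pi}{8\operatorname{arccot}\sqrt\kappa}-\frac14,\qquad 0<\theta<\frac16. \tag{7}
$$

*(b) For every $p$, $\Psi_{\{1,\dots,p\}}(X)\asymp X^{-\Theta_p}$ with $\Theta_p=\nu_p/2-p(p-1)/4$. Here $\nu_p$ is the degree of the positive homogeneous harmonic function with zero boundary values in the cone*

$$
\{(w,b)\in\mathbb R^{2p}:\ \sqrt\kappa\,|b_{j+1}-b_j|<w_{j+1}-w_j\text{ for all }j<p\}. \tag{8}
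$$

*Moreover, $\Theta_2=2\theta$ and $\kappa\,p(p-1)/4\le\Theta_p\le p(p-1)/4$.*

*(c) For every $p$ and $k$, $\Psi_{\{k\}}(X)=X^{-\theta_{p,k}+o(1)}$ for some $\theta_{p,k}\in[\theta,\Theta_p]$.*

**Theorem 4 (storage capacity).** *In the range (2), let $p\to\infty$ and $L^2/(4\rho T\log p)\to c_0\in(0,\infty)$. Under $\mathbb P(\cdot\mid\mathcal N)$, the quantity $\min_kr_k$ tends in probability to $1$ if $c_0>1$, and to $0$ if $c_0<1$.*

The one-trajectory model is a continuum version of the random walk pinning model. Birkner and Sun [2] proved that the lattice model has a quenched free energy, positive at every coupling in one dimension. Gaussian free energy fluctuations are known for copolymer and pinning models with independent charges [3]. Models with several attracting lines have been studied at the annealed level [4], and for straight lines without disorder [5].

The competition described above is of Imry–Ma type [6]. For $p=2$ it is the ground state problem of a random field Ising chain [7], but with a coupling that itself diffuses. Theorem 4 is an analogue of the all-pattern capacity of the Hopfield network [8]. To my knowledge there are no earlier quenched results on retrieval with several stored trajectories.

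Section II treats one trajectory. Sections III, IV and V prove Theorems 2, 3 and 4, and Section VI discusses the results. Constants $C,c>0$ may depend on the fixed parameters, and on $p$ when $p$ is fixed. We use the standard facts about Gaussian measures collected in [9].

## II. Single trajectory

For one continuous trajectory $W$, the propagator is

$$
G(s,x;t,y)=\sum_{n\ge0}\int_{s<t_1<\dots<t_n<t}\ \prod_{i=0}^ng_{t_{i+1}-t_i}(x_{i+1}-x_i)\prod_{i=1}^nV(dz_i)\,dt_i. \tag{9}
$$

Here $(t_0,x_0)=(s,x)$, $(t_{n+1},x_{n+1})=(t,y)$, and $x_i=W(t_i)+z_i$ for $1\le i\le n$. We call $(t_i,z_i)$ a *contact* with *offset* $z_i$. The Gibbs measure is obtained by choosing contacts with these weights and joining them by Brownian bridges. With several trajectories, each contact also carries a label $j$. This defines (1) for $\epsilon=0$ as well; the energy $A=\int V(\phi-W)\,ds$ is then $u$ times a local time.

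The joint density of a Brownian bridge at $t_1,\dots,t_n$ is largest at its mean. Using this bound and the Dirichlet integral, we get, uniformly in $W$,

$$
g_{t-s}(y-x)\le G(s,x;t,y)\le Ce^{C(t-s)}g_{t-s}(y-x). \tag{10}
$$

Let $J_n$ be the unit interval centred at $W(n)$. For real $s<t$ and integers $m<n$, define

$$
M(s,t)=\sup_x\int G(s,x;t,y)\,dy,\qquad Q(m,n)=\inf_{x\in J_m,\,y\in J_n}G(m,x;n,y).
$$

Both equal $1$ on an interval of length zero, by convention. They depend only on the increments of $W$ in the interval. By the Chapman–Kolmogorov identity, $M$ is submultiplicative and $Q$ is supermultiplicative. Also $Q\le M$ and $M\ge1$. Let $f=\lim n^{-1}\mathbb E\log M(0,n)$; Lemma 1 will identify this with the constant of Theorem 1.

A wider Gaussian potential is an average of translates of a narrower one. By Jensen's inequality, $M$ is therefore non-increasing in $\epsilon$. Together with Brownian scaling, this gives

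$$
f(\lambda u,\epsilon)=\lambda^2f(u,\lambda\epsilon)\le\lambda^2f(u,\epsilon),\qquad\lambda\ge1. \tag{11}
$$

**Lemma 1.** *We have $f>0$, and $\sup_n\mathbb E\,[M(0,n)/Q(0,n)]^\eta<\infty$ for some $\eta>0$.*

*Proof.* For positivity we may assume $\epsilon>0$. Start the string at $W(0)$ and give it the drift $-b(\phi-W)$. After averaging over $W$, the difference $\phi-W$ is centred Gaussian with variance at most $v=(1+\rho)/2b$. The Gibbs variational inequality gives $f\ge u\,g_{\epsilon^2+v}(0)-b^2v/2$. This is positive for small $b$.

Fix an integer $d>2\epsilon^2$, so that $\int e^{z^2/d}V(dz)<\infty$. Extend $W$ to negative times, and let $\omega_a$ be $1$ plus its oscillation on $[a-d-1,a+d+1]$. We use the elementary inequality

$$
g_1(y-x)\le\sqrt\tau\;e^{(x-x')^2/2(\tau-1)}\,g_\tau(y-x'),\qquad\tau>1.
$$

Let $t-s>2$, $a=\lfloor s\rfloor-d$ and $b=\lceil t\rceil+d$. Split the propagator at times $s+1$ and $t-1$. Apply (10) and the last inequality to the two end pieces, with $x'\in J_a$ at one end and $x'\in J_b$ at the other. This gives

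$$
G(s,W(s)+z;\,t,W(t)+z')\le Ce^{(z^2+z'^2)/d}\,e^{\omega_a^2+\omega_b^2}\,Q(a,b).
$$

Now use $M(0,n)\le CM(d,n-d)$, and decompose the latter according to the first and last contacts. By (10), configurations in which these are at most $2$ apart, or absent, contribute at most $Cn$. Hence, for $n\ge1$,

$$
M(0,n)\le Cn+C\,Q(0,n)\sum_{0\le a<b\le n}\frac{e^{\omega_a^2}}{Q(0,a)}\,\frac{e^{\omega_b^2}}{Q(b,n)}, \tag{12}
$$

where we also used supermultiplicativity.

Let $f_Q=\lim n^{-1}\mathbb E\log Q(0,n)$. By Kingman's theorem and time reversal, $\log Q(0,a)=f_Qa+o(n)$ and $\log Q(b,n)=f_Q(n-b)+o(n)$ in probability, uniformly in $a,b\le n$. Also $\max_{a\le n}\omega_a^2=o(n)$. Thus (12) gives $f\le\max(0,f_Q)$, and so $f_Q=f>0$.

Choose $n_0$ with $\mathbb E\log Q(0,n_0)>0$. By (10), $\log Q(0,n)$ has small exponential moments for each $n$. Therefore $\mathbb E\,Q(0,n_0)^{-4\eta}<1$ for small $\eta$. Independence and supermultiplicativity then give $\mathbb E\,Q(0,a)^{-4\eta}\le Ce^{-ca}$.

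Divide (12) by $Q(0,n)$, raise it to the power $\eta<1$ term by term, and apply Hölder's inequality. The resulting sums are bounded uniformly in $n$ when $\eta$ is small. ∎

Since $\mathbb E\log Q(0,n)\le fn\le\mathbb E\log M(0,n)$, it follows that

$$
|\mathbb E\log M(0,n)-fn|\le C. \tag{13}
$$

**Lemma 2.** *There is $\sigma$ with $0<\sigma^2\le\rho f$ such that*

$$
\operatorname{Var}\log M(0,n)=\sigma^2n+O(\sqrt n),\qquad \mathbb P\big(|\log M(0,n)-fn|>a\sqrt n\big)\le Ce^{-ca^2}.
$$

*Proof. Concentration.* Let $\Phi_u(W)=\log\mathbf E_xe^{A}$, where the string has length $n$, starts at $x$ and has a free end. Let $\langle\cdot\rangle$ denote its Gibbs average. For $h(0)=0$ and $\|h\|^2=\int\dot h^2<\infty$, the Cameron–Martin formula gives

$$
\Phi_u(W+h)=\Phi_u(W)-\tfrac12\|h\|^2+\log\big\langle e^{-\int\dot h\,d\phi}\big\rangle.
$$

So $\Phi_u$ has a gradient in these directions, given by $\nabla\Phi_u\cdot h=-\langle\int\dot h\,d\phi\rangle$.

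Apply Jensen's inequality to the identity $\langle e^{-A-\int\dot h\,d\phi-\|h\|^2/2}\rangle=e^{-\Phi_u}$, with $h=\nabla\Phi_u$. Using also convexity in $u$, we obtain

$$
\tfrac12\|\nabla\Phi_u\|^2\le\langle A\rangle-\Phi_u\le\frac{\Phi_{\lambda u}-\Phi_u}{\lambda-1}-\Phi_u,\qquad\lambda>1. \tag{14}
$$

For $\lambda=2$ the right side is at most $Cn$, by (10). Hence $\Phi_u$ and its supremum over $x$, which is $\log M$, are $C\sqrt n$-Lipschitz in Cameron–Martin directions. Gaussian concentration and (13) give the tail bound.

*Existence of $\sigma$.* Put $v_n=\operatorname{Var}\log M(0,n)$, so that $v_n\le Cn$. By Lemma 1, $\log M(0,m+n)$ differs from the independent sum $\log M(0,m)+\log M(m,m+n)$ by a term bounded in $L^2$. Thus

$$
|v_{m+n}-v_m-v_n|\le C\sqrt{m+n}.
$$

The de Bruijn–Erdős lemma [10] states that $c_n/n$ has a limit if $c_{m+n}\le c_m+c_n+\varphi(m+n)$, with $\varphi$ increasing and $\sum\varphi(n)/n^2<\infty$. Hence $v_n/n$ tends to some $\sigma^2$. Summing $|v_{2n}/2n-v_n/n|\le C/\sqrt n$ along successive doublings gives the stated rate.

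*Upper bound.* Take $x=W(0)=0$. Then $Q\le e^{\Phi_u}\le M$, so $\operatorname{Var}\Phi_u=\sigma^2n+o(n)$. The functional $\Phi_u$ is even in $W$, so its first Wiener chaos vanishes. The Poincaré inequality therefore improves to

$$
\operatorname{Var}\Phi_u\le\tfrac\rho2\,\mathbb E\|\nabla\Phi_u\|^2.
$$

By (14) and (11), $\sigma^2\le\rho\lambda f$. Now let $\lambda\downarrow1$.

*Positivity.* For every $n$, the event $M(0,n)\le2$ has positive probability. Indeed, if $|W(s)-W(0)-vs|\le1$ on $[0,n]$, then for all $s$ and $x$,

$$
\int_s^ng_{t-s}(W(t)-x)\,dt\le n\sup_{\tau\le n}g_\tau(R)+\sqrt{(2R+2)/v}.
$$

Choosing first $R$ and then $v$ large makes this at most $1/2u$. The series for $M$ is then dominated by $\sum_j2^{-j}$.

Divide $[0,mn]$ into $m$ blocks of length $n$. By submultiplicativity and (13), for each block,

$$
\mathbb E[\log M(0,mn)\mid\text{increments in the block}]-\mathbb E\log M(0,mn)\le\log M(\text{block})-fn+C.
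$$

Fix $n$ with $fn\ge C+2$. The left side is then at most $-1$ with a probability $q>0$ that does not depend on $m$ or on the block. These $m$ projections are orthogonal, so $v_{mn}\ge mq$. ∎

*Proof of Theorem 1.* By (10), $Q(0,T)\le Z^0_k\le CM(0,T)$. So Lemmas 1 and 2 give the two limits and (4). For $\epsilon=0$, Brownian scaling makes both $f$ and $\sigma^2$ proportional to $u^2$. ∎

We now turn to the range (2). Call an event *negligible* if its probability is $O(L^{-n})$ for every $n$. Put

$$
E=(\log L)^2,\qquad\hat s=s+L^2,\qquad\chi(s)=\hat s^{\,0.45}.
$$

Let $\Lambda(n)=\log M(0,n)$, interpolated linearly, and let $Y(s)=\Lambda(s)-fs$. Sub- and supermultiplicativity give

$$
\log Q(m,n)-\log\frac{M(0,m)}{Q(0,m)}\le\Lambda(n)-\Lambda(m)\le\log M(m,n).
$$

By Lemmas 1 and 2 and a union bound, there is an event $\mathcal G$ with negligible complement on which every trajectory satisfies

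$$
|\log Q(m,n)-\Lambda(n)+\Lambda(m)|\le E,\qquad|\log M(m,n)-\Lambda(n)+\Lambda(m)|\le E, \tag{15}
$$

$$
|W(t)-W(s)|+|Y(t)-Y(s)|\le E\sqrt{1+t-s}, \tag{16}
$$

for all integers $m\le n$ and all reals $s\le t$ in $[0,T]$. On $\mathcal G$ we also have

$$
\sup_{x,y}G(s,x;t,y)\le\big(1+(t-s)^{-1/2}\big)\,e^{\Lambda(t)-\Lambda(s)+CE}. \tag{17}
$$

For $t-s\le3$ this follows from (10) and (16). Otherwise, split at $\lceil s\rceil$ and $\lfloor t\rfloor-1$, and use (15) on the middle piece.

Fix a *mesh* of integers $0=n_0<n_1<\dots$, ending at $T$, such that

$$
\hat n_j^{2/3}\le\Delta_j:=n_{j+1}-n_j\le3\hat n_j^{2/3}.
$$

Then $j\le C\hat n_j^{1/3}$. The next lemma shows that $Y$ behaves as if it were independent of $W$, although it is a function of $W$.

**Lemma 3.** *One can couple $W$ with a copy $\tilde W$ and a standard Brownian motion $B$ independent of $\tilde W$ so that, outside a negligible event,*

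$$
|W(s)-\tilde W(s)|+|Y(s)-\sigma B(s)|\le\hat s^{\,0.44}\qquad\text{for all }s\le T.
$$

*Proof.* Let $\xi_j$ be the centred version of $\log M(n_j,n_{j+1})$, and let $\eta_j=W(n_{j+1})-W(n_j)$. The pairs $(\xi_j,\eta_j)$ are independent. Since $V$ is even, $(\xi_j,-\eta_j)$ has the same law as $(\xi_j,\eta_j)$.

We construct these pairs as follows. By Skorokhod embedding, realise $\xi_j/\sigma$ as the increments of $B$ between stopping times $\tau_j$. Next, sample $|\eta_j|$ from its conditional law given $\xi_j$. Take $\tilde W$ independent of all this, and let $\tau'_{j+1}$ be the first time after $\tau'_j$ at which $\tilde W$ has moved by $|\eta_j|$. Let $\eta_j$ be that displacement. By the symmetry just noted, the pairs have the correct law. Finally, sample $W$ on each block from its conditional law given $(\xi_j,\eta_j)$.

Each of the sequences $\tau_j$ and $\tau'_j$ has independent increments. By Lemma 2 these have mean $\Delta_j+O(\sqrt{\Delta_j})$ and $L^q$ norm at most $C_q\Delta_j$. Rosenthal's inequality gives

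$$
\|\tau_j-n_j\|_q+\|\tau'_j-n_j\|_q\le C_q\,\hat n_j^{5/6}\qquad\text{for every }q.
$$

Outside a negligible event, all these differences are therefore at most $\hat n_j^{0.85}$. The corresponding Brownian displacements are at most $\hat n_j^{0.43}$.

By (13) and (15), $Y(n_j)=\sum_{i<j}\xi_i+O(jE)$. Oscillations inside block $j$ are $O(E\hat n_j^{1/3})$, by (16) and its analogue for $\tilde W$ and $B$. Adding these errors proves the lemma. ∎

We apply this coupling independently to each trajectory.

## III. Large separation limit

Write $w_{[\lambda]}$ for the family $(w^j+j\lambda\chi)_j$, in which every gap is increased by $\lambda\chi$. Increasing the gaps preserves membership in $\mathcal S_k$.

On the event (3), the trajectories other than $k$ contribute at most $pT\sup_{|x|>\ell}V(x)=o(1)$ to the exponent in (1). Hence

$$
r_k\le2Z_k^0/Z_k. \tag{18}
$$

**Proposition 4.** *For large $L$, the following hold on $\mathcal G\cap\mathcal N$.*

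*(i) If $(W_{[-1]},Y)\in\mathcal S_k$, then $r_k\ge1-e^{-E}$. This is uniform in $p\le L^K$.*

*(ii) If $p$ is fixed and $(W_{[1]},Y)\notin\mathcal S_k$, then $Z_k^0/Z_k\le e^{-E}$.*

*Proof of (i).* We first bound the weight of a flight from trajectory $i$ at time $s$ to trajectory $j\ne i$ at time $t$. Put $\tau=t-s$, $D=|W^j(s)-W^i(s)|$ and $x=W^j(t)+z'-W^i(s)-z$. We claim that

$$
g_\tau(x)\le\tau^{-1/2}\exp\Big\{\Lambda^j(t)-\Lambda^j(s)-\mu D+\mu|z|+\mu|z'|+\frac\mu2|i-j|\chi(s)\Big\}. \tag{19}
$$

For $0<\eta<1$, the arithmetic–geometric mean inequality gives

$$
-x^2/2\tau\le(1-\eta)(f\tau-\mu|x|).
$$

By (16),

$$
|x|\ge D-|z|-|z'|-E\sqrt{1+\tau},\qquad f\tau\le\Lambda^j(t)-\Lambda^j(s)+E\sqrt{1+\tau}.
$$

So the error that must be absorbed by the last term of (19) is at most

$$
\eta\mu D+(1+\mu)E\sqrt{1+\tau}-\eta f\tau\le\eta\mu D+CE^2/\eta.
$$

Since $D\le3|i-j|E\hat s^{1/2}$, the choice $\eta=\hat s^{-1/4}$ makes this $o(|i-j|\chi(s))$. This proves (19).

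Regard the two endpoints of the string as contacts with label $k$ and offset $0$. Group consecutive contacts with the same label into *runs*. A configuration contributing to $Z_k-Z^0_k$ has run labels $k=i_0,\dots,i_m=k$ with $m\ge2$, and flights starting at times $s_1\le\dots\le s_m$. Summing over the interior contacts of a run gives the propagator of its trajectory. A run with only one contact has weight $1$.

Apply (17) to the runs and (19) to the flights. The terms containing $\Lambda$ and $D$ add up to

$$
\Lambda^k(T)-\sum_{r=1}^m\Big[Y^{i_r}-Y^{i_{r-1}}+\mu\,|W^{i_r}-W^{i_{r-1}}|\Big](s_r). \tag{20}
$$

The trajectories are ordered. So the sum in (20) is the cost of the loop obtained by splitting each flight into simultaneous nearest-neighbour steps. By hypothesis, this cost is at least $\mu\sum_r|i_r-i_{r-1}|\chi(s_r)$. After the last term of (19) is included, each flight still retains a factor at most $e^{-\mu\chi(0)/2}$.

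Each offset enters at most two flights, and $\int e^{2\mu|z|}V(dz)<\infty$. The time integrals are convolutions of between $2$ and $2m+1$ kernels bounded by $1+\tau^{-1/2}$, so they are at most $(CT)^{2m+1}$. There are at most $p^m$ label sequences. Since $\chi(0)=L^{0.9}$, we get

$$
Z_k-Z_k^0\le e^{\Lambda^k(T)}\sum_{m\ge2}\big(pT^3e^{CE-\mu\chi(0)/2}\big)^m\le e^{-\mu\chi(0)/4}Z^0_k. \tag{21}
$$

The last step uses $Z^0_k\ge e^{\Lambda^k(T)-E}$, which follows from (15).

It remains to localise the string in the model with only trajectory $k$. Let $\ell_0=\lceil E^3\rceil$. By (15)–(17), the Gibbs probability of having no contact in a given interval $[n,n+\ell_0]\subset[0,T]$ with integer $n$ is at most

$$
\exp\{CE-\Lambda^k(n+\ell_0)+\Lambda^k(n)\}\le e^{-f\ell_0/2}.
$$

By (17), the probability of having a contact with offset $|z|>\ell_0$ is at most $Te^{CE}V(\{|z|>\ell_0\})$.

Outside these events, consecutive contacts are at most $2\ell_0$ apart in time, and their linear interpolation is within $2\ell_0$ of $W^k$. Let $\tau_i$ be the durations of the bridges between them. The probability that some bridge deviates from this interpolation by $\ell_0$ is at most

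$$
\sum_i2e^{-2\ell_0^2/\tau_i}\le2Te^{-\ell_0/2}.
$$

Thus $\sup|\phi-W^k|\le3\ell_0\le\ell$ with probability at least $1-e^{-2E}$. By hypothesis all gaps are at least $\chi(0)>2\ell$, so this event implies (3). Together with (21), this proves (i).

*Proof of (ii).* There is a loop at $k$ whose cost for $(W,Y)$ is less than $-\mu\sum_r\chi(s_r)$. Move each $s_r$ to the left endpoint of its mesh block. By (16), this changes the cost of that step by $O(E\hat s_r^{1/3})=o(\chi(s_r))$.

Now merge all steps at the same mesh point $n$ into a single move $i\to i'$, and delete the move if $i=i'$. By the triangle inequality, the cost written as in (20) does not increase.

Realise this move by a free flight of duration $\tau=\lceil D/\mu\rceil$, where $D=|W^{i'}(n)-W^i(n)|$. Since $D\le CE\hat n^{1/2}$, the flight ends before the next mesh point. For $x\in J^i_n$ and $y\in J^{i'}_{n+\tau}$, we have $|y-x|\le D+3E\sqrt\tau$. Also

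$$
D^2/2\tau+f\tau\le\mu D+f.
$$

It follows that

$$
\log g_\tau(y-x)\ge\Lambda^{i'}(n+\tau)-\Lambda^{i'}(n)-\mu D-CE^2\sqrt\tau,
$$

and the last term is $o(\chi(n))$.

The full propagator dominates the free one and each one-trajectory propagator. Restrict the string to the appropriate unit intervals at the ends of the flights, and use the bound (15) for $Q$ between flights. The main terms again add up to (20), and the errors total $o(\sum_r\chi(s_r))$. Hence

$$
\log Z_k\ge\Lambda^k(T)+\mu\chi(0)/2.
$$

By (17), $\log Z^0_k\le\Lambda^k(T)+CE$, which proves (ii). ∎

To remove the margins we need a polynomial lower bound in the Brownian model. Fix $p$, and put

$$
P_I(X)=\mathbb P\big((W,\sigma B)\in\mathcal S_I\big),\qquad P_0(X)=\mathbb P(\mathcal N).
$$

It is classical [11] that $P_0(X)\asymp(1+X)^{-p(p-1)/4}$.

Let $P_*(X)$ be the probability that all the $a^j_\pm$ of the pair $(W,\sigma B)$ stay positive on $[0,T]$. On this event every step has positive cost, so $P_I\ge P_*$. The event says that both families $\mu W+\sigma B$ and $\mu W-\sigma B$ stay ordered. Each does so with probability $P_0((1+\kappa)X)$, and the two families have correlation $r=(1-\kappa)/(1+\kappa)$.

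Let $F$ be the indicator of staying ordered, and let $U_r$ be the Ornstein–Uhlenbeck operator with correlation $r$. Then $P_*=\|U_{\sqrt r}F\|_2^2$. Jensen's inequality and Nelson's hypercontractive inequality $\|U_{\sqrt r}F\|_2\le\|F\|_{1+r}$ give

$$
P_0((1+\kappa)X)^2\le P_*(X)\le P_0((1+\kappa)X)^{1+\kappa}. \tag{22}
$$

In particular, $P_I(X)\ge L^{-C}$ in the range (2).

*Proof of Theorem 2.* Put

$$
\psi(\lambda)=\log\mathbb P\big((\tilde W_{[\lambda]},\sigma B)\in\mathcal S_I\big).
$$

The errors in Lemma 3 are $o(\chi)$. So Proposition 4 and (18) give, for every $n$,

$$
(1-o(1))\,e^{\psi(-2)}-O(L^{-n})\le\mathbb E\Big[\prod_{k\in I}r_k;\ \mathcal N\Big]\le e^{\psi(2)}+O(L^{-n}). \tag{23}
$$

The set $\mathcal S_I$ is defined by linear inequalities, so it is convex. Gaussian measures are log-concave, and hence $\psi$ is concave. It is also non-decreasing and non-positive.

Take $\lambda_0=L^{0.05}$. The initial spacing of $\tilde W_{[-\lambda_0]}$ is $L-L^{0.95}\ge L/2$. The remaining shift has squared Cameron–Martin norm at most

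$$
C\lambda_0^2\int_0^\infty\dot\chi^2\,ds\le CL^{-0.1}.
$$

The Cameron–Martin formula and the Cauchy–Schwarz inequality now give

$$
e^{\psi(-\lambda_0)}\ge cP_I(4X)^2\ge L^{-C}.
$$

(Such shifts are a known way of removing moving boundaries in persistence problems [12].) By concavity,

$$
0\le\psi(2)-\psi(-2)\le\frac{4\,|\psi(-\lambda_0)|}{\lambda_0-2}\longrightarrow0.
$$

Both sides of (23) are therefore $(1+o(1))P_I(X)$. Dividing by $P_0(X)$ proves the theorem. ∎

## IV. Long string limit

This section concerns only the Brownian model (6).

*Proof of Theorem 3(a).* By symmetry take $k=1$. The event $\mathcal S_1$ says that $a_+(s)+a_-(s')\ge0$ for all $s\le s'\le T$. After rescaling, $a_\pm=y\pm\sqrt\kappa\,b$, where $(b,y)$ is a standard planar Brownian motion started at $(0,1)$ and run for a time proportional to $X$. Define

$$
\xi(s)=b(s)-\kappa^{-1/2}\min_{s'\le s}a_+(s'),\qquad\zeta=\xi+iy,\qquad\alpha=\operatorname{arccot}\sqrt\kappa.
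$$

Then $y+\sqrt\kappa\,\xi\ge0$ at all times, and $\mathcal S_1$ says that $y-\sqrt\kappa\,\xi$ stays non-negative.

Thus $\zeta$ is a Brownian motion in the wedge $|\arg\zeta-\pi/2|\le\alpha$, reflected horizontally on the left side. Let $\tau$ be the time at which it hits the right side, vertex included. It crosses that side immediately afterwards, so $P_{\{1\}}$ is the tail of $\tau$.

We use the harmonic functions of obliquely reflected Brownian motion [13] and Burkholder's moment method [14]. For small $\delta\ge0$, put

$$
h_\delta(\zeta)=|\zeta|^{\nu(\delta)}\sin\!\Big(\nu(\delta)\big(\arg\zeta-\tfrac\pi2+\alpha+\delta\big)\Big),\qquad\nu(\delta)=\frac{\pi/2+\alpha}{2\alpha+\delta}>1.
$$

This function is harmonic, and

$$
\partial_\xi h_\delta=\nu|\zeta|^{\nu-1}\sin\!\Big(\nu\big(\arg\zeta-\tfrac\pi2+\alpha+\delta\big)-\arg\zeta\Big)
$$

vanishes on the left side of the wedge. In the wedge we have $y\le|\zeta|\le y/\cos\alpha$. Hence $h_\delta(\zeta(t\wedge\tau))$ is a true martingale. The argument of the sine in $h_\delta$ lies in $[\nu\delta,\pi/2+\alpha]$, which is contained in $[0,\pi)$.

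For $\delta=0$, the function $h_0$ vanishes on the right side. Hölder's inequality gives, for every $q>1$ and $t\ge1$,

$$
0<h_0(\zeta(0))=\mathbb E[h_0(\zeta(t));\,\tau>t]\le C_q\,t^{\nu(0)/2}\,\mathbb P(\tau>t)^{1-1/q}.
$$

For $\delta>0$ we have $h_\delta\ge c\,y^{\nu(\delta)}$ in the wedge. So the martingale $y(t\wedge\tau)$ is bounded in $L^{\nu(\delta)}$. The Doob and Burkholder–Davis–Gundy inequalities give $\mathbb E\,\tau^{\nu(\delta)/2}<\infty$.

Letting $q\to\infty$ and $\delta\downarrow0$, we conclude that

$$
\mathbb P(\tau>t)=t^{-\nu(0)/2+o(1)},\qquad\nu(0)=\frac12+\frac{\pi}{4\alpha}.
$$

Division by $P_0\asymp X^{-1/2}$ gives the formula in (7). By (4), $\arctan\sqrt2\le\alpha<\pi/2$, so $0<\theta<0.162$. ∎

*Proof of Theorem 3(b).* A loop crosses each edge equally often in the two directions. Considering the two-step loops at $j$ and at $j+1$, we see that $\mathcal S_{\{1,\dots,p\}}$ is exactly the event

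$$
a^j_+(s)+a^j_-(s')\ge0\qquad\text{for all }j\text{ and all }s,s'\le T. \tag{24}
$$

Since $a^j_\pm(0)=\mu L$, condition (24) implies $a^j_\pm\ge-\mu L$. This becomes non-negativity of all $a^j_\pm$ when the initial spacing is doubled. Hence

$$
P_*(X)\le P_{\{1,\dots,p\}}(X)\le P_*(X/4).
$$

Now $P_*$ is the survival probability of a standard Brownian motion in the cone (8). For an open convex cone and a fixed interior starting point, this probability is asymptotic to a positive multiple of $X^{-\nu/2}$, where $\nu$ is the degree of the cone's positive harmonic function [15]. This gives the formula for $\Theta_p$, and (22) gives the two bounds.

For $p=2$, the cone is the product of a plane with a wedge of opening $2\alpha$. Therefore $\nu_2=\pi/2\alpha$ and $\Theta_2=2\theta$. ∎

*Proof of Theorem 3(c).* Write $P=P_{\{k\}}$, and scale so that $\rho=L=1$. The cost of a loop inside a time interval depends on $B$ only through its increments in that interval.

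Let $X,X'\ge1$ and $D\ge2$. At time $X$, all gaps are at most $D\sqrt X$ except with probability $pe^{-D^2/16}$. The Markov property, monotonicity in the gaps and scaling give

$$
P(X+D^2XX')\le P(X)P(X')+pe^{-D^2/16}.
$$

Take $D^2=C\log(eXX')$ with $C$ large. By the lower bound in (22),

$$
P\big(C'XX'\log(eXX')\big)\le2P(X)P(X').
$$

Let $b_n$ be the least non-negative integer with $2P(e^{b_n})\le e^{-n}$. Since $P\le P_0$, we have $b_n\le Cn$. The last display then gives

$$
b_{m+n}\le b_m+b_n+C\log(m+n).
$$

By the de Bruijn–Erdős lemma, $b_n/n$ converges, and by (22) its limit is positive. Since $P$ is monotone, $\log P(X)/\log X$ converges too. Thus $\theta_{p,k}$ exists, and clearly $\theta_{p,k}\le\Theta_p$.

For the lower bound, assume by reflection that $k<p$. Condition on the gap $R=W^{k+1}-W^k$, and define:

- $F(R)$, the conditional probability that no loop $k\to k+1\to k$ has negative cost;
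- $F'(R)$, the conditional probability that all other gaps stay non-negative.

These two events are conditionally independent. The function $F$ is increasing in the path $R$. The function $F'$ is decreasing, because the midpoint of $W^k$ and $W^{k+1}$ is independent of $R$.

At finitely many times, the density of $R$ restricted to $R\ge0$ is log-supermodular. It therefore satisfies the FKG inequality [16]. Impose all constraints on a dyadic grid, apply FKG, and refine the grid. This gives

$$
\Psi_{\{k\}}\le\frac{\mathbb E[FF'\mid R\ge0]}{\mathbb E[F'\mid R\ge0]}\le\mathbb E[F\mid R\ge0].
$$

The right side is the function $\Psi_{\{1\}}$ for $p=2$. Hence $\theta_{p,k}\ge\theta$. ∎

## V. Many trajectories limit

We prove Theorem 4. In this regime $\chi=O(L^{0.9})=o(\sqrt T)$ and $\sqrt T=o(L)$.

*The case $c_0>1$.* For the pair $(\tilde W,\sigma B)$, the variable $a^j_+(s)+a^j_-(s')$ is Gaussian with mean $2\mu L$. For $s\le s'$, and symmetrically otherwise, its variance is

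$$
2\rho\mu^2\big[\kappa(s'-s)+3s+s'\big]\le8\rho\mu^2T. \tag{25}
$$

Here we used $\kappa\le1$, from Theorem 1. The expected supremum of the centred process is $O(\sqrt T)$. By Gaussian concentration,

$$
\mathbb P\Big(\min_{s,s'}\big[a^j_+(s)+a^j_-(s')\big]<4\mu\chi(T)\Big)\le\exp\Big\{-(1-o(1))\frac{L^2}{4\rho T}\Big\}=p^{-c_0+o(1)}.
$$

A union bound over $j$ and (24) show that $(\tilde W_{[-2]},\sigma B)\in\mathcal S_{\{1,\dots,p\}}$ with probability tending to one. By Lemma 3 and Proposition 4(i), with probability tending to one, $\mathcal N$ holds and $\min_kr_k\ge1-e^{-E}$.

*The case $c_0<1$.* Here $\mathbb P(\mathcal N)$ may be too small for negligible events to be discarded after conditioning. We therefore work with pairs of trajectories.

Let $Z_k^{\rm pair}$ be (1) with only trajectories $k$ and $k+1$ kept, so that $Z_k\ge Z_k^{\rm pair}$. Let $\mathcal F_k$ be the event that:

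- these two trajectories do not meet;
- each stays within $2L/3$ of its starting point;
- $Z_k^0/Z_k^{\rm pair}\le e^{-E}$.

This event depends only on the pair. By (18), it implies $r_k\le2e^{-E}$. We claim that

$$
\mathbb P(\mathcal F_k)\ge p^{-c_1}\qquad\text{for some }c_1<1. \tag{26}
$$

Fix $\eta>0$ with $c_0/(1-\eta)<1$. Let $R=\tilde W^{k+1}-\tilde W^k$, and let $\tau$ be its hitting time of $\sqrt T$. By the reflection principle,

$$
\mathbb P\big(\tau\le(1-\eta)T\big)=p^{-c_0/(1-\eta)+o(1)}.
$$

The paths that reach $5L/4$ before $\tau$ contribute only $p^{-9c_0/(4(1-\eta))+o(1)}$ to this probability, and we discard them.

Given the path of $R$ up to $\tau$, the following three events hold together with probability bounded below:

- the midpoint of the pair moves by less than $L/20$ during $[0,T]$;
- $R$ stays in $[\sqrt T/2,\,2\sqrt T]$ during $[\tau,\tau+T]$;
- $\sigma(B^{k+1}-B^k)$ increases by at least $4\mu\sqrt T$ between times $\tau$ and $\tau+\eta T$.

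The loop $k\to k+1\to k$ at those two times then costs at most $-\mu\sqrt T$. Each of the two trajectories moves by at most $L/2+L/20$. Apply Lemma 3 and Proposition 4(ii) to the pair. Since $p\le L^K$, the negligible events can be discarded, and (26) follows.

Call a trajectory *quiet* if it stays within $L/4$ of its starting point. The probability $q$ of not being quiet tends to zero. If all trajectories are quiet then $\mathcal N$ holds, so $\mathbb P(\mathcal N)\ge(1-q)^p$. Therefore

$$
\mathbb P(\text{more than }p/100\text{ trajectories are not quiet}\mid\mathcal N)\le\frac{2^pq^{p/100}}{(1-q)^p}\longrightarrow0.
$$

Under $\mathbb P(\cdot\mid\mathcal N)$, condition further on $W^3,W^6,W^9,\dots$. The pairs $(W^{3j+1},W^{3j+2})$ between them are then independent. Each is a free pair conditioned to stay ordered and between its two neighbours.

If both neighbours are quiet, then $\mathcal F_{3j+1}$ is contained in this conditioning event, because $2L/3+L/4<L$. Its conditional probability is then at least $p^{-c_1}$.

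With probability tending to one, at least $p/5$ pairs have two quiet neighbours. The probability that none of their events $\mathcal F_{3j+1}$ occurs is at most $(1-p^{-c_1})^{p/5}$, which tends to zero. Hence $\min_kr_k\to0$ in probability. ∎

## VI. Discussion

Forbidding intersections does not make the memory permanent. For fixed $p$, in the range (2) and as $X=\rho T/L^2\to\infty$, Theorems 2 and 3 give

$$
\overline{r_k}=X^{-\theta_{p,k}+o(1)},\qquad\overline{r_1\cdots r_p}\asymp X^{-\Theta_p}.
$$

All these exponents are positive, and $\Theta_p$ is of order $p^2$. For the $\delta$ potential they do not depend on the coupling, so a stronger attraction does not slow the forgetting.

In the variables of [1], the threshold of Theorem 4 is

$$
\log p_c\simeq\frac{\gamma L^2}{4t}.
$$

It depends neither on the temperature nor on the strength or width of the potential. The reason is (25): since $\kappa\le1$, free energy fluctuations do not increase the maximal variance beyond that of a collision. Theorem 4 also holds for unconditioned trajectories, because $\min_kr_k=0$ outside $\mathcal N$.

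Theorem 1 also bears on the replica calculation for the $\delta$ potential in [1]. The mean and variance of the free energy in its eqs. (63)–(68) give $\kappa=1$, whereas (4) gives $\kappa\le1/2$. Those two formulas therefore cannot both be exact. Pinning the stored trajectory at both ends, as in [1], does not affect this comparison. By Galilean invariance it changes $\log Z^0_k$ only by $(W^k(T)-W^k(0))^2/2T$, which leaves $f$ and $\sigma$ unchanged.

Three questions remain open. The constant $\kappa$ is bounded here but not computed. For $p\ge3$ we have no closed form for $\theta_{p,k}$ or $\Theta_p$. Finally, our estimates require $L\to\infty$ with $T$ and $p$ at most polynomial in $L$, so they do not cover the limit $T\to\infty$ at a fixed spacing.
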